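\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{Secure Broadcasting Using Dependent Secret Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidential message is broadcast to several receivers, each of which
shares its own secret key with the transmitter. This paper asks what
statistical dependence among the keys is worth. For finite-alphabet keys and
a discrete memoryless channel in which every receiver is less noisy than the
eavesdropper, the secrecy capacity is determined for any number of receivers
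and any number of key samples per channel use. With unlimited samples, one
key source is at least as good as another on all such channels exactly when
its hypercontractivity ribbon is contained in that of the other. The
remaining results concern two receivers and Gaussian noise. For the scalar
channel with the strongest eavesdropper, the capacity is found for jointly
Gaussian keys with one sample per channel use. For the scalar channel with
any eavesdropper noise level and unlimited finite-alphabet keys, the capacity
is found to within half a bit, and the keys are as good as a common key
exactly when their strong data processing constant reaches an explicit
threshold. On a symmetric two-antenna channel with a covariance constraint,
the corresponding threshold is on the maximal correlation instead. As a
result, the ranking of two key sources can be reversed by changing the
channel.
\end{abstract}

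\section{Introduction}

Information theoretic secrecy has two classical origins. One is a key, as in
Shannon's cipher system \cite{Shannon}, and the other is channel noise, as in
Wyner's wiretap channel \cite{Wyner}. For a single receiver, the best way to
combine them was found in \cite{KangLiu}, and a long enough key makes secrecy
free of cost.

Schaefer, Khisti, and Poor \cite{SKP} observed that this changes when one
message goes to two receivers that hold \emph{independent} keys. What is a
key to one receiver is interference to the other. If all terminals see the
same channel output, half of the capacity is lost, however long the keys are.
They determined the loss for degraded channels with the eavesdropper in each
possible position. With one \emph{common} key there is no loss at all.

Keys obtained from physical measurements lie between these extremes, since
nearby receivers see dependent but unequal values. The dependence can be
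removed by hashing. Exploiting it is less obvious, because without
communication the receivers can in general not agree on even one common bit
\cite{Witsenhausen}. So we ask \emph{how much of the loss dependent keys
recover, and which feature of their joint distribution decides this.}

Dependent observations are the basis of secret key agreement \cite{Maurer,AC},
and for one receiver they were combined with a wiretap channel in
\cite{KDW,PER}. Closest to our question is the work of Liu, Cuff, and Verd\'u
\cite{LCV}. There a helper who knows all observations uses noiseless links to
establish a key among several terminals, and the key obtained per transmitted
bit is governed by hypercontractivity. Noiseless broadcasting with structured
shared keys is studied in \cite{Sun}, and erasure broadcasting with keys
placed by a designer in \cite{Kamel}. We know of no treatment of the noisy
model of \cite{SKP} with a given dependent key source.
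Section~\ref{sec:review} recalls the measures of dependence we need, and
Section~\ref{sec:model} defines the \emph{broadcast channel (BC) with
dependent secret keys}.

When the eavesdropper is the weakest terminal of a discrete memoryless
channel, it is optimal to randomize a wiretap code with a lossy description
of all keys. For unlimited finite-alphabet keys, the resulting capacities
depend on the keys only through their hypercontractivity ribbon, and they
determine the ribbon in turn. For equal channel outputs and binary symmetric
keys of correlation $\rho$, the factor $1/2$ of \cite{SKP} becomes
$(1+\rho)/2$.

When the eavesdropper is the strongest terminal, we send functions of the key
samples themselves and let the message choose their order. For the scalar
Gaussian channel with two receivers and one jointly Gaussian key sample per
channel use, this achieves capacity.

We then determine when two unlimited finite-alphabet keys are as good as a
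common key. On the scalar Gaussian channel the answer can be read off the
ribbon, wherever the eavesdropper is placed. On a symmetric two-antenna
channel with a covariance constraint it cannot, and the maximal correlation
decides instead.

Section~\ref{sec:results} states these results, Section~\ref{sec:proofs}
proves them, and Section~\ref{sec:conclusion} lists the cases left open.

\subsection*{Notation}

Logarithms have base 2, and $\Gamma(x)=\frac12\log(1+x)$. We write $h(\cdot)$
for differential entropy, $D(\cdot\|\cdot)$ for relative entropy, and
$|\cdot|$ for the Euclidean norm or the size of a set. $Y\succeq Z$ means
that $Y$ is less noisy than $Z$, i.e., $I(U;Y)\ge I(U;Z)$ whenever
$U-X-(Y,Z)$ is a Markov chain. EPI stands for the entropy power inequality,
including its conditional form. Standard tools are used as stated in
\cite{EGK}.

\section{Measures of Dependence}
\label{sec:review}

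Let $K=(K_1,\dots,K_L)$ take values in a finite set $\sK$, with no $K_i$
constant.

\subsection{Hypercontractivity Ribbon}

\begin{definition}[\cite{AG,Nair,BG}]
The \emph{ribbon} $\sR=\sR(K)$ is the set of all $\lambda\in[0,\infty)^L$
such that
\begin{equation}
 \sum_{i=1}^L\lambda_iI(V;K_i)\le I(V;K)\quad\text{for all }P_{V|K}.
 \label{eq:ribbon}
\end{equation}
\end{definition}

The ribbon lies in $[0,1]^L$. It is the whole cube for independent keys and
shrinks to $\{\sum_i\lambda_i\le1\}$ for identical keys. If two independent
sources are joined, their ribbons intersect. A \emph{binary symmetric} pair
of correlation $\rho\ge0$ consists of uniform signs with $\E[K_1K_2]=\rho$.
Its ribbon is
\begin{equation}
 \{\lambda\in[0,1]^2:(1-\lambda_1)(1-\lambda_2)\ge\rho^2\lambda_1\lambda_2\}.
 \label{eq:binary}
\end{equation}
See \cite{BG,KA} for these facts.

\subsection{Strong Data Processing and Maximal Correlation}

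For $L=2$, the \emph{strong data processing constant} is
\begin{equation}
 s^*=\sup_{V-K_2-K_1}\frac{I(V;K_1)}{I(V;K_2)}
    =\inf_{\lambda\in\sR,\;\lambda_1>0}\frac{1-\lambda_2}{\lambda_1},
 \label{eq:sstar}
\end{equation}
where the second equality is from \cite{AG,AGKN}, cf.\ \cite[Eq.~(25)]{BG}.
The \emph{maximal correlation} $\rho_m$ is the largest value of
$\E[f_1(K_1)f_2(K_2)]$ over functions of zero mean and unit variance. One has
$\rho_m^2\le s^*$, and the inequality can be strict \cite{AGKN}. For the
binary symmetric pair, $\rho_m=\rho$ and $s^*=\rho^2$.

\section{BC with Dependent Secret Keys}
\label{sec:model}

A memoryless channel has input $X$, legitimate outputs $Y_1,\dots,Y_L$, and
eavesdropper output $Z$. The transmitter knows $N$ independent samples
$\bK=(\bK_1,\dots,\bK_L)$ of $K$. Receiver $i$ knows only the $i$-th
components $\bK_i$, and the eavesdropper knows none of them. The message $M$
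is uniform and independent of $\bK$. The keys are as in
Section~\ref{sec:review}, except in Theorem~\ref{thm:strong}, where they are
Gaussian.

\begin{definition}
Let $0<\kappa\le\infty$. A code of length $n$ uses a finite number
$N\le\kappa n$ of key samples. Its stochastic encoder maps $(M,\bK)$ to
$X^n$, and decoder $i$ estimates $M$ from $(Y_i^n,\bK_i)$. A rate $R$ is
\emph{achievable} if there are codes with $H(M)\ge nR-o(n)$ for which all
average error probabilities and $I(M;Z^n)$ tend to zero. The \emph{secrecy
capacity} $C$ is the supremum of the achievable rates.
\end{definition}

The model of \cite{SKP} is the case of $L=2$ independent keys and
$\kappa=\infty$.

In the \emph{scalar Gaussian channel}, $L=2$, $Y_i=X+N_i$, and $Z=X+N_Z$. The
Gaussian noises have positive variances $\sigma_1^2\le\sigma_2^2$ and
$\sigma_Z^2$, and the input satisfies $\E|X^n|^2\le nP$. We put
$C_j=\Gamma(P/\sigma_j^2)$ for $j\in\{1,2,Z\}$. An unlimited common key would
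give the capacity $C_2$.

\section{Main Results}
\label{sec:results}

\subsection{Achievable Rates}

Adding the message to dependent keys does not in general preserve their joint
distribution, and may therefore reveal it. Permuting the samples does
preserve it. This gives the coding result behind all our schemes.

\begin{lemma}
\label{lem:perm}
Let $\bK$ consist of at most $\kappa m$ samples of finite or Gaussian keys.
Let $W$ be finite-valued and independent of $\bK$, and let $X^m$ be a
function of $(W,\bK)$. If there is an input constraint, let $X^m$ satisfy it,
strictly unless $W$ is constant. Then
\begin{equation}
 mC\ge\min_iI(W,\bK_i;Y_i^m)-I(W;Z^m).
 \label{eq:perm}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:perm}.
\end{IEEEproof}

\begin{lemma}
\label{lem:desc}
Consider finite keys and a discrete or scalar Gaussian channel. Let $X$ and
$V$ be finite-valued, with $\E X^2<P$ in the Gaussian case. If $t$ is finite,
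$0\le t\le\kappa$, and $tI(V;K)\le I(X;Z)$, then
\begin{equation}
 C\ge\min_i\big\{I(X;Y_i)-I(X;Z)+tI(V;K_i)\big\}.
 \label{eq:desc}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:desc}.
\end{IEEEproof}

\subsection{Weakest Eavesdropper}

\begin{theorem}
\label{thm:weak}
For finite keys and a discrete memoryless channel with $Y_i\succeq Z$ for all
$i$,
\begin{equation}
 C=\sup\min_i\big\{I(X;Y_i)-I(X;Z)+tI(V;K_i)\big\}.
 \label{eq:weak}
\end{equation}
The supremum is over $P_X$, $P_{V|K}$ with $|\mathcal V|\le|\sK|+L$, and
finite $t\in[0,\kappa]$ such that $tI(V;K)\le I(X;Z)$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:desc} gives achievability. The converse regards the message
and the eavesdropper's output together as a description of the keys. See
Section~\ref{sec:pweak}.
\end{IEEEproof}

For unlimited keys, $V$ can be eliminated. For $c\ge0$, define
\begin{equation}
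 \Phi(c_1,\dots,c_L;c)=\min_{\lambda\in\sR\setminus\{0\}}
 \frac{\sum_i\lambda_ic_i-(\sum_i\lambda_i-1)c}{\sum_i\lambda_i}.
 \label{eq:phi}
\end{equation}
Let $\sA\subseteq[0,1]^L$ be the closure of the set of vectors
$(tI(V;K_i))_i$ with $t\ge0$ and $tI(V;K)\le1$.

\begin{lemma}
\label{lem:dual}
$\displaystyle\Phi(c_1,\dots,c_L;c)=\max_{a\in\sA}\min_i\{c_i-(1-a_i)c\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dual}.
\end{IEEEproof}

\begin{corollary}
\label{cor:ribbon}
Let $\kappa=\infty$ in Theorem~\ref{thm:weak}. Then
\begin{equation}
 C=\max_{P_X}\Phi\big(I(X;Y_1),\dots,I(X;Y_L);I(X;Z)\big).
 \label{eq:cribbon}
\end{equation}
Keys $K$ give at least the capacity of keys $K'$ on every such channel if and
only if $\sR(K)\subseteq\sR(K')$.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:pweak}.
\end{IEEEproof}

\begin{remark}
For two independent keys, the corners $(1,0)$, $(0,1)$, and $(1,1)$ of the
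ribbon give the three terms in \cite[Theorems 6 and 7]{SKP}. On
\eqref{eq:binary}, the largest value of $\lambda_1+\lambda_2$ is
$2/(1+\rho)$. Hence unlimited binary symmetric keys and
$Y_1=Y_2=Y\succeq Z$ give
\[
 C=\max_{P_X}\Big[I(X;Y)-\frac{1-\rho}{2}I(X;Z)\Big].
\]
The gain over independent keys is linear in $\rho$, although $I(K_1;K_2)$ is
only quadratic near $\rho=0$. For a noiseless channel, \eqref{eq:cribbon} is
the broadcast counterpart of the zero-rate result in \cite{LCV}.
\end{remark}

\subsection{Strongest Eavesdropper}

Let $K_1$ and $K_2$ be jointly Gaussian with zero means, unit variances, and
correlation $\rho=\cos\vartheta$, where $0<\vartheta\le\pi/2$. Put
$u=\sigma_1^2/(P+\sigma_1^2)$. For $0\le\varphi\le\vartheta$, consider the
condition
\begin{equation}
 \sin\varphi\sin(\vartheta-\varphi)\le u\cos\varphi\cos(\vartheta-\varphi)
 \label{eq:cond}
\end{equation}
and define
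\begin{align*}
 R_1(\varphi)&=\begin{cases}
  C_1-\Gamma\big(P\sin^2(\vartheta-\varphi)/\sigma_1^2\big)
    &\text{if \eqref{eq:cond} holds},\\
  I(K_1;K_2)+\Gamma\big(P\sin^2\varphi/\sigma_1^2\big)&\text{otherwise},
 \end{cases}\\
 R_2(\varphi)&=C_2-\Gamma\big(P\sin^2\varphi/\sigma_2^2\big).
\end{align*}

\begin{theorem}
\label{thm:strong}
For these keys, $\kappa=1$, and the scalar Gaussian channel with
$\sigma_Z^2\le\sigma_1^2\le\sigma_2^2$,
\begin{equation}
 C=\max_{0\le\varphi\le\vartheta}\min\{R_1(\varphi),R_2(\varphi)\}.
 \label{eq:strong}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Under \eqref{eq:cond}, a linear combination of the keys is sent uncoded.
Otherwise a digital layer is added. These are the inputs used in
\cite{BLT,TDS} to broadcast a bivariate Gaussian source under squared error.
Here the converse must bound mutual informations instead of distortions, and
it uses a Brascamp--Lieb inequality. See Section~\ref{sec:pstrong}.
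\end{IEEEproof}

\begin{remark}
For $\rho=0$, \eqref{eq:strong} is the formula of \cite[Theorem 9]{SKP} with
$\alpha=\sin^2\varphi$. Where \eqref{eq:cond} fails, dependence adds exactly
$I(K_1;K_2)$ to the rate of the stronger receiver. Taking $\varphi=0$ shows
that $C=C_2$ if and only if $\rho^2\ge(P+\sigma_1^2)/(P+\sigma_2^2)$.
\end{remark}

\subsection{Eavesdropper in Any Position}

\begin{theorem}
\label{thm:any}
Consider finite keys, $\kappa=\infty$, and the scalar Gaussian channel. Let
$\bar C=\Phi(C_1,C_2;\min\{C_2,C_Z\})$. Then
\begin{equation}
 \bar C-\tfrac12\le C\le\bar C,
\end{equation}
and $C=\bar C$ if $\sigma_Z^2\ge\sigma_2^2$. For every $\sigma_Z^2$, we have
$C=C_2$ if and only if
\begin{equation}
 C_1-C_2\ge(1-s^*)\min\{C_1,C_Z\}.
 \label{eq:free}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The rate $C_2$ forces the input to be nearly a function of $(M,\bK_2)$, and
$s^*$ then measures how much receiver~1 can undo. See
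Section~\ref{sec:pany}.
\end{IEEEproof}

As an example, take the values $P=2$, $\sigma_1^2=3$, $\sigma_2^2=5$ from
\cite{SKP}, with $\sigma_Z^2\le3$. Independent keys give $0.149$ bits, and a
common key gives $0.243$ bits. Unlimited binary symmetric keys attain the
latter exactly when $\rho\ge\sqrt{C_2/C_1}\approx0.812$.

\subsection{Two Transmit Antennas}

Corollary~\ref{cor:ribbon} and Theorem~\ref{thm:any} suggest that the ribbon
is all that matters for unlimited keys. The next channel shows otherwise. Let
$X=(X_1,X_2)^T$, $Y_i=X_i+N_i$ with $N_i\sim\mathcal N(0,\sigma^2)$, and
$Z=X+N_Z$ with $N_Z\sim\mathcal N(0,\sigma_Z^2I)$. For some $0<r\le1$, the
input must satisfy
\begin{equation}
 \frac1n\sum_{j=1}^n\E\big[X(j)X(j)^T\big]\preceq
 \begin{pmatrix}1&r\\r&1\end{pmatrix}
 \label{eq:cov}
\end{equation}
in the positive semidefinite order. This corresponds to a white covariance
constraint and two unit channel vectors with inner product $r$. An unlimited
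common key gives the capacity $C_0=\Gamma(1/\sigma^2)$.

\begin{theorem}
\label{thm:two}
For this channel with any $0<\sigma^2,\sigma_Z^2<\infty$, finite keys, and
$\kappa=\infty$, we have $C=C_0$ if and only if $\rho_m\ge r$.
\end{theorem}
\begin{IEEEproof}
Achievability uses Witsenhausen's central limit construction
\cite{Witsenhausen}. His converse does not apply directly, because the input
to antenna $i$ is determined by $(M,\bK_i)$ only up to $o(n)$ bits. We handle
these bits by resampling the two keys alternately. See
Section~\ref{sec:ptwo}.
\end{IEEEproof}

\begin{corollary}
\label{cor:reverse}
Let $\kappa=\infty$. There are finite key pairs $K$ and $K'$ such that $K$ is
at least as good as $K'$ on every channel of Theorem~\ref{thm:weak} and
strictly better on the noiseless binary channel, but strictly worse on the
channel of Theorem~\ref{thm:two} with $r=1/3$. There are also two finite key
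pairs with equal ribbons and different capacities on the latter channel.
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:preverse}.
\end{IEEEproof}

\section{Proofs}
\label{sec:proofs}

\subsection{Tools for the Converses}

Consider codes achieving a rate $R$. Fano's inequality gives
\begin{equation}
 nR\le I(M,\bK_i;Y_i^n)+o(n).
 \label{eq:fano}
\end{equation}

Let $T$ be the output of a memoryless channel from $X$ with $Y_i\succeq T$.
With $U_j=(Y_i^{j-1},T_{j+1}^n)$, the Csisz\'ar sum identity gives, for every
input distribution,
\begin{multline}
 I(X^n;Y_i^n)-I(X^n;T^n)\\
 =\sum_{j=1}^n\big[I(X_j;Y_{i,j}|U_j)-I(X_j;T_j|U_j)\big]\ge0.
 \label{eq:sum}
\end{multline}
Applied conditionally on $(M,\bK_i)$, this shows that
$I(M,\bK_i;Y_i^n)-I(M,\bK_i;T^n)$ is at most the left side of \eqref{eq:sum}.
Since $M$ and $\bK$ are independent,
$I(M,\bK_i;T^n)=I(M;T^n)+I(M,T^n;\bK_i)$. So if $I(M;T^n)=o(n)$, then
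$U=(M,T^n)$ satisfies
\begin{align}
 nR&\le I(X^n;Y_i^n)-I(X^n;T^n)+I(U;\bK_i)+o(n),
 \label{eq:red}\\
 I(U;\bK)&=I(\bK;T^n|M)\le I(X^n;T^n).
 \label{eq:tot}
\end{align}

For finite keys, let $\tau$ be uniform on $\{1,\dots,N\}$, and let $V$
consist of $U$, $\tau$, and the first $\tau-1$ samples of all keys.
Identifying $K$ with sample $\tau$, the chain rule gives
\begin{equation}
 I(U;\bK)=NI(V;K),\qquad I(U;\bK_i)\le NI(V;K_i).
 \label{eq:single}
\end{equation}
By the support lemma, $|\sK|+L$ values of $V$ suffice to preserve $P_K$ and
these $L+1$ informations. In particular, \eqref{eq:ribbon} holds with
$(U,\bK)$ in place of $(V,K)$.

On the scalar Gaussian channel, define $\alpha\in[0,1]$ by
$I(X^n;Y_2^n|M,\bK_2)=n\Gamma(\alpha P/\sigma_2^2)$. By \eqref{eq:fano},
\begin{equation}
 R\le C_2-\Gamma(\alpha P/\sigma_2^2)+o(1).
 \label{eq:r2}
\end{equation}
If $T$ is $X$ plus Gaussian noise of variance $\sigma_T^2\le\sigma_2^2$, the
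EPI gives
\begin{equation}
 I(U;\bK|\bK_2)\le I(X^n;T^n|M,\bK_2)\le n\Gamma(\alpha P/\sigma_T^2).
 \label{eq:epi}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:weak} and Corollary~\ref{cor:ribbon}}
\label{sec:pweak}

Take $T=Z$ and let $P_X$ be the time average of the input distributions. Let
$Q$ be uniform on $\{1,\dots,n\}$ and $U'=(U_Q,Q)$. Then \eqref{eq:sum}
equals
\[
 n\big[I(X;Y_i)-I(X;Z)\big]-n\big[I(U';Y_i)-I(U';Z)\big],
\]
and the second bracket is nonnegative. Put $t=N/n$. Now \eqref{eq:red} and
\eqref{eq:single} give
$R\le I(X;Y_i)-I(X;Z)+tI(V;K_i)+o(1)$ for every $i$, while \eqref{eq:tot} and
\eqref{eq:single} give $tI(V;K)\le I(X;Z)$. This proves the theorem, and
\eqref{eq:cribbon} follows from Lemma~\ref{lem:dual}.

Shrinking $\sR$ cannot decrease \eqref{eq:phi}, which proves one direction of
the comparison. For the other, let $\lambda\in\sR(K)\setminus\sR(K')$. Then
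$\sum_i\lambda_ia_i>1$ for some $a\in\sA(K')$. Take binary inputs
$X_0,\dots,X_L$ and $Z=X_0$. Let $Y_i$ consist of $X_0$ and a copy of $X_i$
that is erased with probability $a_i$. With $K'$, uniform inputs achieve rate
$1$ by Lemma~\ref{lem:dual}. With $K$, \eqref{eq:cribbon} gives
\[
 C\le\frac{1+\sum_i\lambda_i(1-a_i)}{\sum_i\lambda_i}<1.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:strong}}
\label{sec:pstrong}

Write $K_1=\rho K_2+\bar\rho A$, where $\bar\rho=\sin\vartheta$ and $A$ is
standard Gaussian and independent of $K_2$. For given $\varphi$, put
$S=K_2\cos\varphi+A\sin\varphi$ and $S'=A\cos\varphi-K_2\sin\varphi$. Then
\begin{equation}
\begin{aligned}
 K_1&=S\cos(\vartheta-\varphi)+S'\sin(\vartheta-\varphi),\\
 K_2&=S\cos\varphi-S'\sin\varphi.
\end{aligned}
\label{eq:rot}
\end{equation}
Given $U_*=\sqrt PS+N_1$, the variables $S$ and $S'$ are independent with
variances $u$ and $1$. So \eqref{eq:cond} says that
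$\mathrm{Cov}(K_1,K_2|U_*)\ge0$. The two branches of $R_1$ are $I(U_*;K_1)$
and $I(U_*,K_2;K_1)$. They agree when this covariance vanishes, so $R_1$ is
continuous.

\subsubsection{Proof of Achievability}
We use Lemma~\ref{lem:perm} with constant $W$. If \eqref{eq:cond} holds, the
input $X=\sqrt PS$ has $I(K_i;Y_i)=R_i(\varphi)$ for $i=1,2$.

Otherwise put $\alpha=\sin^2\varphi$. For $\gamma\in[\alpha,1]$, let
$d=(\gamma P+\sigma_1^2)/(P+\sigma_1^2)$, let $B\sim\mathcal N(0,d)$ be
independent of $(A,N_1)$, and let
\begin{equation}
 T=\sqrt{(\gamma-\alpha)P/d}\,B+\sqrt{\alpha P}A+N_1.
 \label{eq:T}
\end{equation}
The covariance of $B$ and $\rho B+\bar\rho A$ given $T$ is nonnegative at
$\gamma=\alpha$. It is negative at $\gamma=1$, because \eqref{eq:cond} fails.
Fix $\gamma<1$ at which it vanishes. Then
\begin{equation}
 \mathrm{Var}(\rho B+\bar\rho A|T)=\mathrm{Var}(\bar\rho A|T,B)
 =\frac{\bar\rho^2\sigma_1^2}{\alpha P+\sigma_1^2}.
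 \label{eq:mse}
\end{equation}
Put $R_0=-\frac12\log d=\Gamma\big((1-\gamma)P/(\gamma P+\sigma_1^2)\big)$.

Fix a small $\epsilon>0$ and put $d'=2^{3\epsilon}d$. Quantize $m$ samples
$\bK_2$ to an index $J$ of rate $R_0-\epsilon$. By the rate distortion
theorem, this can be done so that the quantization error $B^m$ has
$\E|B^m|^2\le md'$ for large $m$ and $\Pr\{|B^m|^2>md'\}\to0$. Send
\[
 X^m=x(J)+\sqrt{(\gamma-\alpha)P/d'}\,B^m+\sqrt{\alpha P}A^m.
\]
Draw the codewords $x(\cdot)$ independently and uniformly from the sphere of
squared radius $m(1-\gamma)P$. The disturbance $T^m=Y_1^m-x(J)$ and the index
$J$ are independent of the codebook. With probability tending to one, $T^m$
has empirical power at most $\gamma P+\sigma_1^2+o(1)$. Nearest neighbor
decoding is therefore reliable at rates below $R_0$ \cite{Lapidoth}. The
cross term $\E\langle x(J),B^m\rangle$ changes sign with the codebook, so it
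is nonpositive with probability at least $1/2$. We may thus fix a codebook
with $\E|X^m|^2\le mP$ and $H(J|Y_1^m)=o(m)$.

Below, $\eta$ denotes terms that vanish as $m\to\infty$ and then
$\epsilon\to0$. Given $J$, estimating $\bK_1$ amounts to estimating
$\rho B^m+\bar\rho A^m$ from $T^m$. The error of the linear estimator that is
optimal for \eqref{eq:T} depends only on second moments, so it exceeds
\eqref{eq:mse} by at most $\eta$ per letter. The maximum entropy bound gives
\[
 I(\bK_1;Y_1^m)\ge I(\bK_1;J,Y_1^m)-o(m)\ge m(R_1(\varphi)-\eta).
\]

For receiver~2, note that $-\frac m2\log d'\le H(J)\le mR_0$. Hence
$h(B^m|J)=h(\bK_2)-H(J)\ge\frac m2\log(2\pi ed)$. By the EPI,
\begin{align*}
 h(Y_1^m)&=I(J;Y_1^m)+h(T^m|J)\\
 &\ge mR_0+\tfrac m2\log\big(2\pi e(\gamma P+\sigma_1^2)\big)-m\eta\\
 &=\tfrac m2\log\big(2\pi e(P+\sigma_1^2)\big)-m\eta.
\end{align*}
A second use of the EPI gives
$h(Y_2^m)\ge\frac m2\log(2\pi e(P+\sigma_2^2))-m\eta$. Since
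$h(Y_2^m|\bK_2)=\frac m2\log(2\pi e(\alpha P+\sigma_2^2))$, we obtain
$I(\bK_2;Y_2^m)\ge m(R_2(\varphi)-\eta)$.

\subsubsection{Proof of the Converse}
We may assume $N=n$. Take $T=Y_1$ in \eqref{eq:red}, \eqref{eq:tot}, and
\eqref{eq:epi}, which is allowed because $\sigma_Z^2\le\sigma_1^2$. Then
$nR\le I(U;\bK_1)+o(n)$ and $I(U;\bK)\le nC_1$. If
$\alpha\ge\sin^2\vartheta$, these bounds and \eqref{eq:r2} give
$R\le\min\{R_1(\vartheta),R_2(\vartheta)\}+o(1)$, since $R_1(\vartheta)=C_1$.

Otherwise write $\alpha=\sin^2\varphi$ with $\varphi<\vartheta$. By
\eqref{eq:r2}, $R\le R_2(\varphi)+o(1)$. It remains to show that
\begin{equation}
 I(U;\bK)\le nI(U_*;K),\quad I(U;\bK|\bK_2)\le nI(U_*;K|K_2)
 \label{eq:two}
\end{equation}
imply $I(U;\bK_1)\le nR_1(\varphi)$. These conditions weaken as $\varphi$
grows and $R_1$ is continuous, so we may assume $\varphi>0$. If
\eqref{eq:cond} fails, the claim follows from
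$I(U;\bK_1)\le nI(K_1;K_2)+I(U;\bK|\bK_2)$.

Suppose \eqref{eq:cond} holds. We use the entropic Brascamp--Lieb inequality
\cite{CCE}: if unit vectors $e_j\in\R^2$ and weights $w_j\ge0$ satisfy
$\sum_jw_je_je_j^T=I$, then
\begin{equation}
 h(G)\le\sum_jw_jh(e_j^TG)
 \label{eq:BL}
\end{equation}
for every random vector $G$ with finite entropy and second moments. Equality
holds for a Gaussian vector with identity covariance. The inequality extends
to sequences of $n$ vectors and to conditional entropies, by the chain rule
and because conditioning reduces entropy.

Take $G=(S/\sqrt u,S')^T$, $t_1=\tan(\vartheta-\varphi)/\sqrt u$, and
$t_2=\tan\varphi/\sqrt u$. Let $e_1,e_2,e_3$ be the unit vectors along
$(1,t_1)^T$, $(1,-t_2)^T$, and $(0,1)^T$. By \eqref{eq:rot}, the $e_j^TG$ are
multiples of $K_1$, $K_2$, and $S'$. The weights
\[
 w_1=\frac{t_2(1+t_1^2)}{t_1+t_2},\quad
 w_2=\frac{t_1(1+t_2^2)}{t_1+t_2},\quad w_3=1-t_1t_2
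\]
satisfy $\sum_jw_je_je_j^T=I$. We have $w_1>0$, $w_3\ge0$ by \eqref{eq:cond},
and hence $w_2\le1$.

For a linear function $F$ of $K$, let $\delta(F)=I(U;F^n)-nI(U_*;F)$.
Inequality \eqref{eq:BL} holds given $U$ and is an equality given $U_*$.
Subtracting the two gives
\[
 w_1\delta(K_1)+w_2\delta(K_2)+w_3\delta(S')\le\delta(K).
\]
Here $\delta(S')\ge0$, because $U_*$ is independent of $S'$. By
\eqref{eq:two},
\[
 w_1\delta(K_1)\le(1-w_2)\delta(K)+w_2\big[\delta(K)-\delta(K_2)\big]\le0.
\]
Thus $I(U;\bK_1)\le nI(U_*;K_1)=nR_1(\varphi)$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}
\label{sec:pany}

Put $c=\min\{C_1,C_Z\}$. By \eqref{eq:phi}, $\Phi(C_1,C_2;c)\ge C_2$ holds
exactly when
\begin{equation}
 \lambda_1(C_1-C_2-c)+(1-\lambda_2)c\ge0\quad\text{for all }\lambda\in\sR.
 \label{eq:lin}
\end{equation}
By \eqref{eq:sstar}, this is equivalent to \eqref{eq:free}.

\subsubsection{Proof of Achievability}
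Apply Lemmas~\ref{lem:desc} and~\ref{lem:dual} to finite-valued inputs
approaching $\mathcal N(0,P)$. This gives $C\ge\Phi(C_1,C_2;C_Z)$.

If $\sigma_Z^2<\sigma_1^2$, run the construction of Appendix~\ref{app:desc}
with $Y_1$ in place of $Z$. Since $Y_1\succeq Y_2$,
\[
 I(\bK_i;Y_i^m|W)\ge I(W,\bK_i;Y_i^m)-I(W;Y_1^m).
\]
Now concatenate independent blocks in which $W$ is fixed at its possible
values, with frequencies approaching $P_W$. Lemma~\ref{lem:perm} with a
constant auxiliary variable gives $C\ge\Phi(C_1,C_2;C_1)$. So
$C\ge\Phi(C_1,C_2;c)$ in all cases. Hence \eqref{eq:free} implies $C=C_2$,
and $C\ge\bar C$ if $\sigma_Z^2\ge\sigma_2^2$.

For the half-bit bound, let $\sigma_Z^2<\sigma_2^2$. We may assume
$P>\sigma_2^2$, since otherwise $\bar C\le C_2\le\frac12$. A superposition
code with satellite power $\sigma_2^2$ delivers one index to both receivers
at any rate below $C_2-\frac12$. It delivers a second index to receiver~1 at
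any rate below $\Gamma(\sigma_2^2/\sigma_1^2)$, which exceeds $C_1-C_2$. Let
the first index be a description of the keys as in
Appendix~\ref{app:desc}. Let the second describe fresh samples with $V=K_1$.
For every $a\in\sA$, Fano's inequality and Lemma~\ref{lem:perm} with constant
$W$ give
\[
 C\ge\min\big\{C_1-C_2+a_1(C_2-\tfrac12),\;a_2(C_2-\tfrac12)\big\}.
\]
Since $a_i\le1$, Lemma~\ref{lem:dual} yields $C\ge\bar C-\frac12$.

\subsubsection{Proof of the Converse}
First let $T$ be the noisier of $Y_2$ and $Z$, with capacity $C_T$. By the
EPI, $I(X^n;Y_i^n)-I(X^n;T^n)\le n(C_i-C_T)$. By \eqref{eq:tot} and
\eqref{eq:single}, there is an $a\in\sA$ with $I(U;\bK_i)\le na_iC_T$ for
$i=1,2$. Now \eqref{eq:red} and Lemma~\ref{lem:dual} give $C\le\bar C$. If
$\sigma_Z^2\ge\sigma_2^2$, this also shows that $C=C_2$ requires
\eqref{eq:free}.

Finally, let $\sigma_Z^2<\sigma_2^2$ and $R=C_2$. Then $\alpha\to0$ by
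\eqref{eq:r2}. Let $T$ be the noisier of $Y_1$ and $Z$, which has capacity
$c$. For $\lambda\in\sR$, \eqref{eq:ribbon}, \eqref{eq:tot}, and
\eqref{eq:epi} give
\begin{align*}
 \lambda_1I(U;\bK_1)&\le(1-\lambda_2)I(U;\bK)+\lambda_2I(U;\bK|\bK_2)\\
 &\le(1-\lambda_2)nc+o(n).
\end{align*}
By \eqref{eq:red}, $I(U;\bK_1)\ge n(C_2-C_1+c)-o(n)$. Together these prove
\eqref{eq:lin}. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
\label{sec:ptwo}

\subsubsection{Proof of Achievability}
Let $f_1,f_2$ attain $\rho_m\ge r$, and put $\beta=r/\rho_m$. From $2\ell$
samples form
\begin{align*}
 X_1&=\ell^{-1/2}\textstyle\sum_{j\le\ell}f_1(K_{1,j}),\\
 X_2&=\ell^{-1/2}\textstyle\sum_{j\le\ell}
  \big[\beta f_2(K_{2,j})+\sqrt{1-\beta^2}f_2(K_{2,\ell+j})\big].
\end{align*}
This input meets \eqref{eq:cov} with equality, and
$I(\bK_i;Y_i)=I(X_i;Y_i)$. The latter tends to $C_0$ by the central limit
theorem and lower semicontinuity of mutual information. Now apply
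Lemma~\ref{lem:perm} with constant $W$.

\subsubsection{Proof of the Converse}
Let $\pi$ be the distribution of $K_1$ and $p$ its smallest nonzero
probability. Let $\Pi$ be the transition kernel that applies $P_{K_2|K_1}$
and then $P_{K_1|K_2}$, and let $P_k(x,y)=\pi(x)\Pi^k(x,y)$. The next lemma
shows that for large $k$ the ribbon of $P_k$ is controlled by $\rho_m$.

\begin{lemma}
\label{lem:iter}
For all $k,N\ge1$ and every distribution $\nu$ of a pair of sequences of
length $N$, with marginals $\nu_1$ and $\nu_2$,
\[
 (1-\rho_m^{4k})D(\nu_1\|\pi^N)+\frac p4D(\nu_2\|\pi^N)\le D(\nu\|P_k^N).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:iter}.
\end{IEEEproof}

Consider codes achieving $C_0$, and let $A,B\in\R^n$ be the sequences sent on
the two antennas. Below, $G,G_1,G_2$ are fresh standard Gaussian vectors.

\emph{Step 1: Structure of the codes.} By \eqref{eq:fano},
\[
 nC_0-o(n)\le I(A;Y_1^n)-I(A;Y_1^n|M,\bK_1),
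\]
whereas $I(A;Y_1^n)\le n\Gamma(\E|A|^2/(n\sigma^2))\le nC_0$. Therefore
\begin{equation}
 I(A;Y_1^n|M,\bK_1)=o(n),
 \label{eq:det}
\end{equation}
$I(A;Y_1^n)=nC_0-o(n)$, and $\E|A|^2=n-o(n)$. The same holds for $B$ and
receiver~2. The slack in \eqref{eq:cov} is thus a positive semidefinite
matrix with vanishing diagonal, so $\E\langle A,B\rangle=nr+o(n)$.

Put $v=\max\{\sigma^2,\sigma_Z^2\}$ and $V=A+\sqrt vG$. This is a degraded
version of both $Y_1^n$ and $Z^n$. Secrecy and the EPI give
\begin{equation}
 I(M;V)=o(n),\quad h(V)\ge\tfrac n2\log\big(2\pi e(1+v)\big)-o(n).
 \label{eq:V}
\end{equation}

\emph{Step 2: Weak side information.} This step is in the spirit of the
wringing technique \cite{Dueck,Ahlswede}. Choose $\epsilon_n\to0$ with
$\epsilon_n\le1/\sigma^2$, so slowly that \eqref{eq:det} and its analogue for
$B$ are $o(n\epsilon_n)$. Let
\[
 S=(M,\sqrt{\epsilon_n}A+G_1,\sqrt{\epsilon_n}B+G_2).
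\]
Since $I(S;A,B|M)\le2n\Gamma(\epsilon_n)$, $I(M;\bK)=0$, and $I(M;V)=o(n)$,
\begin{equation}
 I(S;\bK)=o(n),\qquad I(S;V)=o(n).
 \label{eq:S}
\end{equation}
Put $f=\E[A|S,\bK_1]$ and $g=\E[B|S,\bK_2]$. In Gaussian noise, the
derivative of mutual information with respect to the signal-to-noise ratio is
$\frac12\log e$ times the minimum mean square error \cite{GSV}. That error
is nonincreasing, so
\[
 \tfrac12\epsilon_n(\log e)\,\E|A-f|^2\le I(A;Y_1^n|M,\bK_1)=o(n\epsilon_n).
\]
Thus $\E|A-f|^2=o(n)$, and likewise $\E|B-g|^2=o(n)$. With norms and inner
products in $L^2$, we obtain
\begin{equation}
 \|f\|^2\le n,\quad\|g\|^2\le n,\quad\langle f,g\rangle=nr+o(n).
 \label{eq:fg}
\end{equation}

\emph{Step 3: Resampling.} Fix $k$. Keep $S$ fixed and start from $\bK_1$.
Draw a new second key sequence from $P_{\bK_2|\bK_1S}$, and from it a new
first key sequence from $P_{\bK_1|\bK_2S}$. Let $\bK'$ be the first key
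sequence after $k$ such rounds, all with fresh randomness. Then $(S,\bK')$ is
distributed as $(S,\bK_1)$, and $(A,V)-(S,\bK_1)-\bK'$ is a Markov chain.

Let $f'$ be $f$ evaluated at $(S,\bK')$. Let $\mathcal T$ be conditional
expectation, viewed as an operator from functions of $(S,\bK_1)$ to functions
of $(S,\bK_2)$. By \eqref{eq:fg},
$\|\mathcal Tf\|\ge\langle f,g\rangle/\|g\|\ge(r-o(1))\sqrt n$. Jensen's
inequality for the spectral measure of $\mathcal T^*\mathcal T$ gives
\[
 \langle A,f'\rangle=\langle f,(\mathcal T^*\mathcal T)^kf\rangle
 \ge\frac{\|\mathcal Tf\|^{2k}}{\|f\|^{2k-2}}\ge nr^{2k}-o(n).
\]
Hence $\E|V-r^{2k}f'|^2\le n(1+v-r^{4k})+o(n)$. The maximum entropy bound on
$h(V|S,\bK')$, together with \eqref{eq:V} and \eqref{eq:S}, yields
\begin{equation}
 I(V;\bK'|S)\ge\frac{nr^{4k}\log e}{2(1+v)}-o(n).
 \label{eq:low}
\end{equation}

\emph{Step 4: An upper bound.} Compare the whole resampling path given $S$
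with the path generated by the unconditioned distributions. By the chain
rule, their average relative entropy is
\[
 I(S;\bK_1)+kI(S;\bK_2|\bK_1)+kI(S;\bK_1|\bK_2),
\]
which is $o(n)$ by \eqref{eq:S}. Keeping only the end points gives
$\E D(P_{\bK_1\bK'|S}\|P_k^N)=o(n)$. By the Markov chain in Step~3,
\[
 \E D(P_{\bK_1\bK'|VS}\|P_k^N)=I(V;\bK_1|S)+o(n).
\]
Apply Lemma~\ref{lem:iter} to $P_{\bK_1\bK'|VS}$ and average. The two
divergences on its left side average to $I(V,S;\bK_1)\ge I(V;\bK_1|S)$ and
$I(V,S;\bK')\ge I(V;\bK'|S)$. Since
$I(V;\bK_1|S)\le I(V;A)\le n\Gamma(1/v)$, we get
\begin{equation}
 \frac p4I(V;\bK'|S)\le\rho_m^{4k}\,n\Gamma(1/v)+o(n).
 \label{eq:up}
\end{equation}

Letting $n\to\infty$ in \eqref{eq:low} and \eqref{eq:up} gives
$r^{4k}\le c_0\rho_m^{4k}$ with $c_0$ independent of $k$. Letting
$k\to\infty$ gives $r\le\rho_m$. \qed

\subsection{Proof of Corollary~\ref{cor:reverse}}
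\label{sec:preverse}

Let $K'$ be binary symmetric with correlation $1/3$. Let $K_1$ be uniform on
$q$ symbols. Let $K_2$ copy $K_1$ with probability $1/4$ and be an
independent uniform symbol otherwise. Then $\E[f(K_2)|K_1]=f(K_1)/4$ for all
$f$ of zero mean, so $\rho_m(K)=1/4$. By Theorem~\ref{thm:two} with $r=1/3$,
the pair $K'$ attains $C_0$ and $K$ does not.

Let $\lambda\in\sR(K)$ and $\eta=1/\log q<1/4$. By symmetry we may assume
$\lambda_1\le\lambda_2$. Since $I(K_1;K_2)\ge\frac14\log q-1$, the choice
$V=K_2$ in \eqref{eq:ribbon} gives $1-\lambda_2\ge(\frac14-\eta)\lambda_1$.

Next let $V=K_1$ on the event $\{K_1=K_2\}$, which has probability
$\theta\ge\frac14$, and let $V$ be an erasure otherwise. Then
$I(V;K_i)=\theta\log q$ and $I(V;K)\le1+\theta\log q$. Thus
$\lambda_1+\lambda_2\le1+4\eta$, which implies
$1-\lambda_1\ge(\frac12-2\eta)\lambda_2$. Altogether,
\[
 (1-\lambda_1)(1-\lambda_2)\ge2(\tfrac14-\eta)^2\lambda_1\lambda_2.
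\]
For large $q$ the coefficient exceeds $1/9$, so $\sR(K)\subseteq\sR(K')$ by
\eqref{eq:binary}, and Corollary~\ref{cor:ribbon} applies. On the noiseless
binary channel, $K$ gives at least $1/(1+4\eta)$, which for large $q$ exceeds
the value $2/3$ given by $K'$.

Finally, joining independent copies of $K$ and $K'$ gives a pair with ribbon
$\sR(K)$ and maximal correlation at least $1/3$. It attains $C_0$, while $K$
does not. \qed

\section{Conclusion}
\label{sec:conclusion}

Dependence among the keys can recover part or all of the rate that is lost
when receivers hold different keys, even if the keys have no common part.
Which kind of dependence helps is decided by the channel. For unlimited
finite keys and discrete channels with the weakest eavesdropper, the
hypercontractivity ribbon is a complete description of a key source. For two
such keys, the strong data processing constant decides whether they match a
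common key on the scalar Gaussian channel, and the maximal correlation
decides it on the two-antenna channel of Theorem~\ref{thm:two}.

Some cases remain open. For the scalar Gaussian channel with unlimited finite
keys and $\sigma_Z^2<\sigma_2^2$, we have determined the capacity only to
within half a bit when \eqref{eq:free} fails. Theorem~\ref{thm:strong} does
not cover $\kappa\ne1$ or an eavesdropper between the two receivers.

\appendix

\subsection{Proof of Lemma~\ref{lem:perm}}
\label{app:perm}

Let $\hat\bK_i=\bK_i$ for finite keys. For Gaussian keys, let $\hat\bK_i$ be
a finite quantization, so fine that $I(W,\hat\bK_i;Y_i^m)$ is arbitrarily
close to $I(W,\bK_i;Y_i^m)$.

Define a new memoryless channel with the finite input
$W'=(W_1,\dots,W_b,\Sigma)$, where $\Sigma$ is a permutation of
$\{1,\dots,b\}$. Each use takes $b$ fresh key blocks. Its $j$-th input block
is formed from $W_j$ and key block $\Sigma(j)$. Receiver $i$ observes its $b$
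output blocks $Y_i'$ and its $b$ quantized key blocks $K_i'$, the latter in
their original order. The eavesdropper observes its output blocks $Z'$.

Let the $W_j$ be independent copies of $W$, and let $\Sigma$ be uniform and
independent of them. The permuted key blocks are i.i.d.\ and independent of
$W'$. Hence $I(W';Z')=bI(W;Z^m)$ and
\[
 I(W';Y_i',K_i')=bI(W,\hat\bK_i;Y_i^m)-I(K_i';Y_i').
\]
Given its type, $K_i'$ is independent of $Y_i'$, so the last term is
$O(\log b)$.

A random wiretap code with i.i.d.\ codewords achieves
$\min_iI(W';Y_i',K_i')-I(W';Z')$ under strong secrecy; see \cite{BBS} for
several receivers and \cite{Hayashi} for general output alphabets. If $W$ is
constant, the distribution of the transmitted signal does not depend on $W'$,
so the input constraint holds. Otherwise the strict inequality and the law of
large numbers ensure it. Let $b\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:desc}}
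\label{app:desc}

As in \cite{KDW,PER,Tuncel}, a source description indexes a channel code. By
continuity, assume $tI(V;K)<I(X;Z)$ or $t=0$. Let $\bK$ consist of
$\lfloor tm\rfloor$ samples. The covering lemma gives a function $J$ of $\bK$
with $2^{mtI(V;K)+o(m)}$ values, which indexes a $V$-sequence that is jointly
typical with $\bK$ with probability tending to one. Counting conditionally
typical sequences gives
\[
 I(J;\bK_i)\ge mtI(V;K_i)-o(m)\quad\text{for all }i.
\]

Let $W$ be a random codebook indexed by the values of $J$, with i.i.d.\
entries from $P_X$, and let $X^m=W(J)$. Then $X^m$ is i.i.d., so
\begin{align*}
 I(W,\bK_i;Y_i^m)&=mI(X;Y_i)-I(J;Y_i^m|W,\bK_i)\\
 &\ge mI(X;Y_i)-H(J|\bK_i).
\end{align*}
The rate of $J$ is below $I(X;Z)$, or $J$ is constant. The random coding
bound holds for every value of $J$, so Fano's inequality gives
$H(J|W,Z^m)=o(m)$. Hence
\[
 I(W;Z^m)=mI(X;Z)-H(J)+o(m).
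\]
Substituting into \eqref{eq:perm} proves \eqref{eq:desc}. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}
\label{app:dual}

Time sharing between test channels shows that $\sA$ is convex. For a
probability vector $w$, let $\psi(w)=\max_{a\in\sA}\sum_iw_ia_i$. This is
positive because no key is constant. By the minimax theorem, the right side
of the lemma equals
\[
 \min_w\Big[\sum_iw_i(c_i-c)+c\,\psi(w)\Big].
\]
A vector $\lambda=sw$ with $s>0$ lies in $\sR$ exactly when $1/s\ge\psi(w)$.
At this $\lambda$, the ratio in \eqref{eq:phi} is $\sum_iw_i(c_i-c)+c/s$.
Minimizing over $s$ and then over $w$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:iter}}
\label{app:iter}

First let $N=1$, and put $\|\mu\|_\pi^2=\sum_x\mu(x)^2/\pi(x)$. The kernel
$\Pi$ is reversible and positive semidefinite, with second eigenvalue
$\rho_m^2$. Hence
\[
 \|\nu_2-\pi\|_\pi^2\le2\|\nu_2-\nu_1\Pi^k\|_\pi^2
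 +2\rho_m^{4k}\|\nu_1-\pi\|_\pi^2.
\]
We have $D(\nu_2\|\pi)\le(\log e)\|\nu_2-\pi\|_\pi^2$, and Pinsker's
inequality gives $(\log e)\|\mu-\mu'\|_\pi^2\le\frac2pD(\mu\|\mu')$.
Therefore
\[
 \frac p4D(\nu_2\|\pi)\le D(\nu_2\|\nu_1\Pi^k)+\rho_m^{4k}D(\nu_1\|\pi).
\]
By the chain rule and data processing,
$D(\nu_2\|\nu_1\Pi^k)\le D(\nu\|P_k)-D(\nu_1\|\pi)$. This proves the case
$N=1$.

For general $N$, expand $D(\nu\|P_k^N)$ by the chain rule, and apply the case
$N=1$ to each coordinate given the past of both sequences. By convexity, each
marginal term can only decrease when it is conditioned on its own past alone.
Summing over the coordinates completes the proof. \qed

\end{document}
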